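# Exact or Hard: Database Strengthening of $\mathcal{ALCI}$ Ontology-Mediated Queries at Large Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Database strengthening approximates an ontology-mediated query (OMQ) from above, by evaluating it on all databases of bounded width into which the input maps homomorphically. We ask for which OMQs this is tractable. We answer the question for all OMQs based on $\mathcal{ALCI}$ and unions of conjunctive queries, and for treewidth, cliquewidth, and twin-width, once the width exceeds a threshold that depends on the OMQ. The approximation is then either exact or coNP-complete in data complexity, and a decidable condition tells which. We also show that at every fixed treewidth, coNP-completeness holds for some tree-shaped conjunctive query without an ontology, and for some atomic query with an $\mathcal{EL}$-ontology of one axiom.

## 1 Introduction

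Answering queries under an ontology in the description logic $\mathcal{ALCI}$ is coNP-complete in data complexity, which motivates the search for approximate answers. Haga, Lutz, Sabellek, and Wolter (2021) proposed four kinds of approximation, obtained by relaxing or strengthening either the ontology or the database. For three of them, they found settings with PTime data complexity. The exception is *database strengthening*, which returns the tuples that become answers whenever the input is mapped homomorphically into a database from a fixed class $\mathfrak D$. For treewidth 1, they constructed OMQs for which this is coNP-complete.

Specially constructed hard queries say little about other queries, and treewidth 1 is a severe restriction. With more room, or a better width measure, database strengthening might still be useful for many OMQs. We therefore ask: *which OMQs have a tractable database strengthening?* To our knowledge, this has not been considered before.

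We show that at large width, and unless PTime = NP, the approximation is tractable only when it coincides with the OMQ itself. This applies to every OMQ from $(\mathcal{ALCI},\mathrm{UCQ})$. Besides treewidth, we consider cliquewidth and twin-width. Given a decomposition, bounded cliquewidth makes all of monadic second-order logic tractable (Courcelle, Makowsky, and Rotics 2000), and bounded twin-width does so for first-order logic (Bonnet et al. 2022).

In Section 3, we divide OMQs into acyclic, weakly cyclic, and strongly cyclic ones, and state the classification. Section 4 treats the first two kinds. At large width, the approximation of an acyclic OMQ is exact. For a weakly cyclic OMQ, it is coNP-complete under treewidth and exact under the other two measures.

Section 5 contains the main argument. For every strongly cyclic OMQ, all three measures give coNP-completeness at large width. We extract from the OMQ a gadget that encodes partial 0/1-matrices. We then show that mapping a suitable matrix into a database with few distinct neighborhoods yields a graph coloring.

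In Section 6, we turn to small width and give acyclic OMQs that are hard at any prescribed treewidth. This also settles the problem left open at the end of the appendix of Haga et al. Proofs omitted from the main text are in the appendix.

**Related work.** The closest result is Theorem 8 of Haga et al. (2021), mentioned above. Barceló, Libkin, and Romero (2014) study homomorphic images of bounded treewidth as approximations of conjunctive queries, and relate loop-free images to colorability. Our acyclicity condition is due to Feier, Lutz, and Wolter (2018), who use it to characterize rewritability into instance queries. Exactness in the acyclic case is essentially the known correspondence with finite constraint templates (Feder and Vardi 1998; Bienvenu et al. 2014).

The search for our gadget is modeled on constructions that remove short cycles (Nešetřil and Rödl 1979; Feder and Vardi 1998). Completions of partial matrices were linked to colorings by Alon et al. (2021), and Chawin and Haviv (2023) derive hardness of minrank from hardness of coloring. The combination of minimax and sampling in Lemma 5 follows Alon and Kleitman (1992) and Moran and Yehudayoff (2016).

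## 2 Preliminaries

**Databases.** A *database* $\mathcal D$ is a finite set of facts $A(a)$ and $r(a,b)$, where $A$ is a concept name or $\top$ and $r$ is a role name. Its set of constants is $\mathsf{adom}(\mathcal D)$. We tacitly add $\top$-facts, so that constructions and restrictions never lose constants. A *role* is a role name $r$ or an inverse $r^-$, and $r^-(a,b)$ stands for $r(b,a)$.

In a *pointed database* $(\mathcal D,\bar a)$, the constants outside the tuple $\bar a$ are *inner*, and $\mathcal D-\bar a$ is the restriction to them. We write $(\mathcal D,\bar a)\to(\mathcal T,\bar b)$ if some homomorphism from $\mathcal D$ to $\mathcal T$ maps $\bar a$ to $\bar b$.

A *loop* is a fact $r(a,a)$. A *cycle* consists of $n\ge2$ distinct role facts that link $n$ distinct constants cyclically, ignoring directions. A database is a *looped tree* if it has no cycle, and a *tree* if it also has no loop. Neither has to be connected.

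**Ontology-Mediated Queries.** We assume familiarity with $\mathcal{ALCI}$, $\mathcal{EL}$, conjunctive queries (CQs), and their unions (UCQs); see Baader et al. (2017). Interpretations are viewed as possibly infinite sets of facts. An *OMQ* $Q=(\mathcal O,\Sigma,q)$ consists of an $\mathcal{ALCI}$-ontology, a finite signature, and a UCQ $q(\bar x)$. It is evaluated on non-empty $\Sigma$-databases, and $\bar a\in Q(\mathcal D)$ means that $q(\bar a)$ holds in all models of $\mathcal O$ and $\mathcal D$. Answers are preserved under homomorphisms, and evaluation is in coNP in data complexity (Bienvenu et al. 2014). Containment $\subseteq$ and equivalence $\equiv$ refer to all $\Sigma$-databases.

A *contraction* of a CQ results from identifying variables, but never two answer variables. The *quantified part* of a CQ is the database formed by the atoms that use only quantified variables.

**Width.** We use three families of classes. Each class contains the empty database and is closed under restriction to subsets of the constants.

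- $\mathfrak D_{\ell,k}$, for $1\le\ell<k$, contains the databases with a tree decomposition whose bags have size at most $k$ and pairwise share at most $\ell$ constants. Treewidth $k$ in the usual sense is $\mathfrak D_{k,k+1}$.
- $\mathfrak D^{\mathsf{cw}}_k$ contains the databases of *cliquewidth* at most $k$. They are built with $k$ labels from one-constant databases. The operations are disjoint union, relabeling, and adding $r(a,b)$ for all $a$ with label $i$ and all $b$ with label $j\ne i$.
- $\mathfrak D^{\mathsf{tww}}_k$ contains the databases of *twin-width* at most $k$. Disjoint sets $P,P'$ of constants are *homogeneous* if every role holds on all or none of $P\times P'$. We must be able to merge the singletons, two parts at a time, into one part, such that at every stage each part is inhomogeneous to at most $k$ others.

The *$r$-trace* of a constant $d$ on a set $Y$ in $\mathcal T$ is $\{y\in Y\mid r(d,y)\in\mathcal T\}$. We call $\mathcal T$ *$(K,c)$-bounded* if, for every role $r$, every non-empty $Y\subseteq\mathsf{adom}(\mathcal T)$ carries at most $K|Y|^c$ distinct $r$-traces. The next lemma adapts known facts about graphs.

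**Lemma 1.**
1. *A database that has a path decomposition with bags of size at most $w$ is in $\mathfrak D^{\mathsf{cw}}_{w+1}$.*
2. *$\mathfrak D^{\mathsf{cw}}_k\subseteq\mathfrak D^{\mathsf{tww}}_{2k}$.*
3. *Databases in $\mathfrak D_{\ell,k}$ are $((k+1)^{2\ell+2},2)$-bounded.*
4. *Databases in $\mathfrak D^{\mathsf{tww}}_k$ are $((k+4)2^{k+3},1)$-bounded.*

**Graph Coloring.** By $H$ we denote a finite simple graph with at least one edge, and by $\chi(H)$ its chromatic number. An *arc* is an ordered pair of adjacent vertices. We write $[m]$ for $\{1,\dots,m\}$, and logarithms are binary.

Krokhin et al. (2023) prove that for every $n\ge4$, it is NP-hard to distinguish $\chi(H)\le n$ from $\chi(H)\ge\binom{n}{\lfloor n/2\rfloor}$. We use the following consequence.

> **(G)** For every $n\ge4$, it is NP-hard to distinguish $\chi(H)\le n$ from $\chi(H)>2^{n/2}$.

## 3 Database Strengthening Approximation

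Let $Q$ be an OMQ and $\mathfrak D$ a class of databases. Following Haga et al., we put $\bar a\in\mathsf{app}^\uparrow_{\mathfrak D}(Q,\mathcal D)$ if $\bar b\in Q(\mathcal T)$ holds for all pointed $\Sigma$-databases $(\mathcal T,\bar b)$ with
$$(\mathcal D,\bar a)\to(\mathcal T,\bar b)\qquad\text{and}\qquad\mathcal T-\bar b\in\mathfrak D.$$
As in their work, the answer tuple does not count towards the width. We fix $Q$ and $\mathfrak D$ and study the following problem.

> *$\mathfrak D$-strengthening of $Q$*
>
> INPUT: a pointed $\Sigma$-database $(\mathcal D,\bar a)$
>
> QUESTION: is $\bar a\in\mathsf{app}^\uparrow_{\mathfrak D}(Q,\mathcal D)$?

We always have $Q(\mathcal D)\subseteq\mathsf{app}^\uparrow_{\mathfrak D}(Q,\mathcal D)$. The strengthening is *exact* if equality holds for all $\mathcal D$. It is *hard on non-answers* if it is coNP-hard even when restricted to inputs with $\bar a\notin Q(\mathcal D)$. These two properties exclude each other.

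**Example 1.** Let the ontology be empty. For $\exists x\,r(x,x)$, the $\mathfrak D_{\ell,k}$-strengthening answers 'no' exactly on the $k$-colorable digraphs, so it is hard for $k\ge3$. The $\mathfrak D^{\mathsf{cw}}_2$-strengthening is exact, because every loop-free database maps into a loop-free clique.

Now consider $q_\triangle=\exists xyz\;r(x,y)\wedge r(y,z)\wedge r(z,x)$. A database from $\mathfrak D_{1,2}$ satisfies $q_\triangle$ iff it has a loop. The $\mathfrak D_{1,2}$-strengthening thus tests non-2-colorability. It is tractable and not exact.

We show that the last behavior cannot persist at large width. Let $q^\curlywedge$ be the union of those contractions of CQs in $q$ whose quantified part is a tree. Define $q^\circ$ likewise with looped trees. An empty union is false. Replacing $q$ by these queries gives OMQs $Q^\curlywedge\subseteq Q^\circ\subseteq Q$. We call $Q$

- *acyclic* if $Q\equiv Q^\curlywedge$,
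- *weakly cyclic* if $Q\equiv Q^\circ$ and $Q\not\equiv Q^\curlywedge$,
- *strongly cyclic* if $Q\not\equiv Q^\circ$.

It is decidable which case applies, since containment in $(\mathcal{ALCI},\mathrm{UCQ})$ is decidable (Bourhis and Lutz 2016). An empty union can be simulated there with a fresh concept name. The first OMQ in Example 1 is weakly cyclic and the second is strongly cyclic. Our main result is as follows.

**Theorem 1.** *For every $Q\in(\mathcal{ALCI},\mathrm{UCQ})$, there is a $k_0$ such that the following holds for all $k\ge k_0$ and $1\le\ell<k$.*
1. *If $Q$ is acyclic, then its strengthenings by $\mathfrak D_{\ell,k}$, $\mathfrak D^{\mathsf{cw}}_k$, and $\mathfrak D^{\mathsf{tww}}_k$ are exact.*
2. *If $Q$ is weakly cyclic, then the first is hard on non-answers and the other two are exact.*
3. *If $Q$ is strongly cyclic, then all three are hard on non-answers.*

All these problems are in coNP, for every $k$. To refute membership, we may restrict $\mathcal T$ to the range of the homomorphism. We then guess $\mathcal T$, the homomorphism, a decomposition, and a certificate for $\bar b\notin Q(\mathcal T)$.

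Every OMQ from $(\mathcal{ALCI},\mathrm{UCQ})$ is itself in PTime or coNP-complete (Bienvenu et al. 2014; Bulatov 2017; Zhuk 2020). We thus obtain a dichotomy.

**Corollary 1.** *For $k\ge k_0$, each of the three strengthenings of $Q$ is in PTime if it is exact and $Q$ is in PTime. Otherwise it is coNP-complete.*

## 4 Acyclic and Weakly Cyclic OMQs

The exactness claims follow by filtration. For an acyclic OMQ, we identify constants of the same type. This may create loops, so for a weakly cyclic OMQ we keep the constants apart and only make their neighborhoods uniform.

**Lemma 2.** *For every OMQ $Q\equiv Q^\circ$, there is an $n_Q$ such that whenever $\bar a\notin Q(\mathcal D)$, we have $(\mathcal D,\bar a)\to(\mathcal T,\bar b)$ for some $\mathcal T\in\mathfrak D^{\mathsf{cw}}_{n_Q}$ with $\bar b\notin Q(\mathcal T)$. If $Q$ is acyclic, then $\mathcal T$ can be chosen with at most $n_Q$ constants.*

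With Lemma 1(2), this gives all exactness claims in Theorem 1 for $k\ge2n_Q$. For hardness, we generalize the first part of Example 1.

**Lemma 3.** *Let $Q$ be weakly cyclic. There are $N\ge1$ and a polynomial-time map $H\mapsto(\mathcal B_H,\bar a)$ such that:*
1. *$\bar a\notin Q(\mathcal B_H)$, and $\mathcal B_H$ has at most $N|V(H)|$ inner constants;*
2. *if $H$ maps homomorphically to $H'$, then $(\mathcal B_H,\bar a)\to(\mathcal B_{H'},\bar a)$;*
3. *if $(\mathcal B_H,\bar a)\to(\mathcal T,\bar b)$, $\bar b\notin Q(\mathcal T)$, and $\mathcal T-\bar b$ is $k$-colorable when loops are ignored, then $\chi(H)\le(k+|\bar a|)^N$.*

Put $n=\lfloor k/N\rfloor$. If $\chi(H)\le n$, then taking the $n$-clique as $H'$ shows that $\bar a\notin\mathsf{app}^\uparrow_{\mathfrak D_{\ell,k}}(Q,\mathcal B_H)$. Conversely, databases in $\mathfrak D_{\ell,k}$ are $k$-colorable when loops are ignored. So a negative answer implies $\chi(H)\le(k+|\bar a|)^N$, which is at most $2^{n/2}$ for large $k$. By (G), this completes Point 2 of Theorem 1.

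## 5 Strongly Cyclic OMQs

We begin with the simplest case.

**Example 2.** The query $\exists xz\;r(x,z)\wedge s(x,z)$ with the empty ontology is strongly cyclic. A database on which it is false is a partial 0/1-matrix, with $r$ marking ones and $s$ marking zeros. A homomorphism into another such database completes the matrix: an entry becomes 1 if its image is an $r$-edge, and 0 otherwise. If the target has small width, then the completion has few distinct patterns.

We show that every strongly cyclic OMQ behaves in this way. A *pivot* is a tuple $(\mathcal D,\bar a,U,V,r)$ where $\bar a\in Q(\mathcal D)$, $U$ and $V$ are disjoint sets of inner constants, and $r$ is a role name. Let
$$E=\{r(u,v)\in\mathcal D\mid u\in U,\ v\in V\}.$$
Take non-empty finite sets $X,Z$. For $(x,z)\in X\times Z$, let $\iota_{xz}$ be the map that fixes $\bar a$ and sends
$$u\mapsto(u,x)\ \ (u\in U),\qquad v\mapsto(v,z)\ \ (v\in V),\qquad w\mapsto(w,x,z)\ \ (\text{all other inner }w).$$
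For *disjoint* $R,S\subseteq X\times Z$, the *twist* $\mathcal D[R,S]$ has all values of these maps as constants, and its facts are
$$\bigcup_{(x,z)\in R}\iota_{xz}(E)\ \cup\bigcup_{(x,z)\in S}\iota_{xz}(\mathcal D\setminus E).$$
Thus $E$ and $\mathcal D\setminus E$ play the parts of $r$ and $s$ in Example 2. The pivot is *critical* if $\bar a$ is not an answer to $Q$ on any of its twists.

**Lemma 4.** *Every strongly cyclic OMQ has a critical pivot.*

The idea is that otherwise we could twist repeatedly without losing the answer, until every match of $q$ factors through a looped tree.

We next associate a partial matrix with a graph $H$. A first attempt has a row for each vertex and a column for each arc, with 1 at the tail and 0 at the head. This fails, since filling in zeros gives a very simple completion whatever $\chi(H)$ is. We therefore let each column handle $m$ arcs independently. Put
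$$X_H=V(H)\times[m],\qquad Z_H=\{\text{arcs of }H\}^m.$$
For each $z=((y_1,y_1'),\dots,(y_m,y_m'))\in Z_H$ and $i\in[m]$, put $((y_i,i),z)$ into $R_H$ and $((y_i',i),z)$ into $S_H$. These sets are disjoint. A *completion* is a 0/1-matrix on $X_H\times Z_H$ that is 1 on $R_H$ and 0 on $S_H$.

A matrix is *$(K,d)$-thin* if for all $n\ge1$, its restriction to any $n$ rows has at most $(Kn)^d$ distinct columns, and the same holds with rows and columns exchanged.

**Lemma 5.** *Let $d\ge1$ and $m=4d+1$. There is a $\gamma\ge2$ such that for all $K\ge2$ and all $H$, if there is a $(K,d)$-thin completion, then $\chi(H)\le K^\gamma$.*

Together, the two lemmas give a reduction that is not tied to any width measure.

**Theorem 2.** *Let $Q$ be strongly cyclic and $c\ge1$ an integer. There are constants $m,\gamma\ge2$, pointed databases $(\mathcal W_t,\bar a)$ for $t\ge2$, and a polynomial-time map $H\mapsto(\mathcal D_H,\bar a)$ such that:*
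1. *$\bar a\notin Q(\mathcal D_H)$ and $\bar a\notin Q(\mathcal W_t)$;*
2. *$\mathcal W_t-\bar a$ has $O(2^tt^m)$ constants and a path decomposition with bags of size $O(t^m)$;*
3. *if $\chi(H)\le2^t$, then $(\mathcal D_H,\bar a)\to(\mathcal W_t,\bar a)$;*
4. *if $(\mathcal D_H,\bar a)\to(\mathcal T,\bar b)$, $\bar b\notin Q(\mathcal T)$, and $\mathcal T-\bar b$ is $(K,c)$-bounded with $K\ge2$, then $\chi(H)\le K^\gamma$.*

*Proof.* Fix a critical pivot $(\mathcal D,\bar a,U,V,r)$. Let $N=|\mathsf{adom}(\mathcal D)|$ and $d=N(|\bar a|+2+cN)$, and take $m,\gamma$ from Lemma 5. Set $\mathcal D_H=\mathcal D[R_H,S_H]$. Further let
$$X'=\{0,1\}^t\times[m],\qquad Z'=([t]\times\{0,1\})^m.$$
Let $R'$ relate $(\sigma,i)\in X'$ to $((j_1,\beta_1),\dots,(j_m,\beta_m))\in Z'$ iff bit $j_i$ of $\sigma$ equals $\beta_i$. Let $S'$ be the complement of $R'$, and set $\mathcal W_t=\mathcal D[R',S']$.

Point 1 holds because the pivot is critical. For Point 2, use one bag for each $x\in X'$, consisting of the inner constants in the ranges of the maps $\iota_{xz}$, $z\in Z'$. Each constant lies in one bag or in all of them. There are $m2^t$ bags, each of size at most $N(2t)^m$.

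For Point 3, take a proper coloring $\kappa:V(H)\to\{0,1\}^t$ and put $f(y,i)=(\kappa(y),i)$. For $z=((y_i,y_i'))_{i\in[m]}$, put $g(z)=((j_i,\beta_i))_{i\in[m]}$, where $\kappa(y_i)$ and $\kappa(y_i')$ differ in bit $j_i$ and $\beta_i$ is that bit of $\kappa(y_i)$. Then $f\times g$ maps $R_H$ into $R'$ and $S_H$ into $S'$. Applying $f$ and $g$ to the indices of constants gives the homomorphism.

For Point 4, let $h$ be the homomorphism. Define a matrix $M$ by
$$M(x,z)=1\quad\text{iff}\quad r(h(u,x),h(v,z))\in\mathcal T\text{ for all }r(u,v)\in E.$$
Clearly, $M$ is 1 on $R_H$. If $M(x,z)=1$ for some $(x,z)\in S_H$, then $h\circ\iota_{xz}$ witnesses $(\mathcal D,\bar a)\to(\mathcal T,\bar b)$, contradicting $\bar b\notin Q(\mathcal T)$. So $M$ is a completion.

Taking $\bar b$ into account, a set of at most $p\ge1$ constants of $\mathcal T$ carries at most $2^{|\bar a|+1}Kp^c$ traces per role. Now fix $n$ rows $x$. The restriction of column $z$ to them is determined by the $r^-$-traces of the constants $h(v,z)$, $v\in V$, on the at most $nN$ constants $h(u,x)$. Hence there are at most
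$$\big(2^{|\bar a|+1}K(nN)^c\big)^N\le(Kn)^d$$
distinct restrictions. The argument for $n$ columns is symmetric. Thus $M$ is $(K,d)$-thin and Lemma 5 applies. ∎

We now derive Point 3 of Theorem 1, using $c=2$. Let $\mathfrak D$ be one of the three classes. Take the $K$ that Lemma 1 provides for it, and let $t=\lceil\log(2\gamma\log K)\rceil$. In each case, $t=O(\log k)$. We claim that $\mathcal W_t-\bar a\in\mathfrak D$ for large $k$.

This database has a path decomposition with bags of size $O(\log^mk)$. That proves the claim for cliquewidth and twin-width, by Lemma 1, and for $\mathfrak D_{\ell,k}$ when $\ell\ge\sqrt k$. When $\ell<\sqrt k$, we have $2^t=O(\sqrt k\log k)$. The database then has $O(\sqrt k\log^{m+1}k)$ constants and fits into one bag.

Let $n=2^t$, so that $K^\gamma\le2^{n/2}$. By Theorem 2,
$$\chi(H)\le n\ \Rightarrow\ \bar a\notin\mathsf{app}^\uparrow_{\mathfrak D}(Q,\mathcal D_H),\qquad\chi(H)>2^{n/2}\ \Rightarrow\ \bar a\in\mathsf{app}^\uparrow_{\mathfrak D}(Q,\mathcal D_H).$$
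Since $\bar a\notin Q(\mathcal D_H)$, (G) completes the proof of Theorem 1.

Recent preprints (Fei, Minzer, and Wang 2026; OpenAI 2026) report the following improvement of (G). We use it only in the rest of this section.

> **(G⁺)** For every $n\ge3$, it is NP-hard to distinguish $\chi(H)\le3$ from $\chi(H)>n$.

With it, the presence of a single database in the class causes hardness.

**Corollary 2.** *Assume (G⁺). For every strongly cyclic $Q$ and every $c\ge1$, there is a database $\mathcal W$ with the following property. If $\mathcal W\in\mathfrak D$ and there is a $K$ such that all members of $\mathfrak D$ are $(K,c)$-bounded, then the $\mathfrak D$-strengthening of $Q$ is hard on non-answers.*

Indeed, take $\mathcal W=\mathcal W_2-\bar a$ from Theorem 2.

## 6 Strengthening at Small Width

Example 1 shows that a strongly cyclic OMQ can have a tractable strengthening below the threshold $k_0$. Conversely, an acyclic OMQ can have a hard one, at any prescribed treewidth.

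**Theorem 3.** *For every $k\ge1$, there is an $\mathcal{EL}$-concept $C$ such that the $\mathfrak D_{k,k+1}$-strengthening is coNP-complete for*
1. *the Boolean CQ $\exists x\,C(x)$ with the empty ontology, and*
2. *the atomic query $A(x)$ with the ontology $\{\exists s.C\sqsubseteq A\}$.*

The proof is by reduction from a list homomorphism problem. Both OMQs are first-order definable and acyclic. So unless PTime = NP, the threshold in Theorem 1 cannot be chosen independently of $Q$.

For treewidth 1, Haga et al. asked whether hardness holds for atomic queries with $\mathcal{EL}$-ontologies, and for CQs or atomic queries without an ontology. Theorem 3 answers the first two cases positively. In the third, the strengthening is exact, since identifying all inner constants does not change whether $A(a)$ is a fact.

## 7 Conclusion

The table summarizes the classification for $(\mathcal{ALCI},\mathrm{UCQ})$ and $k\ge k_0$.

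| OMQ | treewidth $(\ell,k)$ | cliquewidth $k$ | twin-width $k$ |
|---|---|---|---|
| acyclic | exact | exact | exact |
| weakly cyclic | coNP-complete | exact | exact |
| strongly cyclic | coNP-complete | coNP-complete | coNP-complete |

At large width, database strengthening thus never makes a hard OMQ easy, and it makes many easy ones hard. We have not bounded $k_0$ in terms of $Q$. We also leave open whether there is a PTime/coNP dichotomy at each fixed width.

## References

Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *Proc. FOCS*.

Alon, N., and Kleitman, D. 1992. Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem. *Adv. Math.* 96.

Baader, F.; Horrocks, I.; Lutz, C.; and Sattler, U. 2017. *An Introduction to Description Logic*. Cambridge University Press.

Barceló, P.; Libkin, L.; and Romero, M. 2014. Efficient approximations of conjunctive queries. *SIAM J. Comput.* 43.

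Bienvenu, M.; ten Cate, B.; Lutz, C.; and Wolter, F. 2014. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.* 39.

Bonnet, É.; Foucaud, F.; Lehtilä, T.; and Parreau, A. 2024. Neighbourhood complexity of graphs of bounded twin-width. *Eur. J. Comb.* 115. arXiv:2301.04217.

Bonnet, É.; Kim, E. J.; Thomassé, S.; and Watrigant, R. 2022. Twin-width I: Tractable FO model checking. *J. ACM* 69.

Bourhis, P., and Lutz, C. 2016. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. In *Proc. KR*.

Bulatov, A. 2017. A dichotomy theorem for nonuniform CSPs. In *Proc. FOCS*.

Chawin, D., and Haviv, I. 2023. Improved NP-hardness of approximation for orthogonality dimension and minrank. *SIAM J. Discrete Math.* 37.

Courcelle, B.; Makowsky, J.; and Rotics, U. 2000. Linear time solvable optimization problems on graphs of bounded clique-width. *Theory Comput. Syst.* 33.

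Feder, T., and Hell, P. 1998. List homomorphisms to reflexive graphs. *J. Comb. Theory B* 72.

Feder, T., and Vardi, M. 1998. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28.

Fei, Y.; Minzer, D.; and Wang, S. 2026. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378.

Feier, C.; Lutz, C.; and Wolter, F. 2018. From conjunctive queries to instance queries in ontology-mediated querying. In *Proc. IJCAI*. arXiv:2010.11848.

Haga, A.; Lutz, C.; Sabellek, L.; and Wolter, F. 2021. How to approximate ontology-mediated queries. In *Proc. KR*. Full version on arXiv.

Krokhin, A.; Opršal, J.; Wrochna, M.; and Živný, S. 2023. Topology and adjunction in promise constraint satisfaction. *SIAM J. Comput.* 52.

Moran, S., and Yehudayoff, A. 2016. Sample compression schemes for VC classes. *J. ACM* 63.

Nešetřil, J., and Rödl, V. 1979. A short proof of the existence of highly chromatic hypergraphs without short cycles. *J. Comb. Theory B* 27.

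OpenAI. 2026. Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math.

Vapnik, V., and Chervonenkis, A. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *J. ACM* 67.

## A Further Preliminaries

### A.1 Width Measures

**Proof of Lemma 1.** (1) Insert the constants in the order of the path decomposition. Each constant in the current bag has a private label, and all forgotten constants share one more.

(2) Evaluate the cliquewidth expression bottom-up. After each operation, merge the parts of the current subexpression that have the same label. A subexpression never has more than $2k$ parts. Parts of disjoint subexpressions are homogeneous, because facts between them are added later and according to labels. At the end, merge the at most $k$ remaining parts in any order.

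(3) Root the decomposition. For each $y\in Y$, mark a node whose bag contains $y$, and close the marked set under least common ancestors. At most $2|Y|$ nodes are marked, and every component of unmarked nodes is adjacent to at most two marked nodes.

At most $2k|Y|$ constants lie in marked bags. Any other constant occurs within a single component. Its neighbors in $Y$ lie in the at most two bag intersections at the border of that component. Its trace is therefore a union of two sets, each consisting of at most $\ell$ elements of a marked bag. The number of traces is at most
$$2k|Y|+\big(2|Y|(k+1)^\ell\big)^2\le(k+1)^{2\ell+2}|Y|^2.$$

(4) For a role $r$, consider the bipartite graph with an edge between $(a,0)$ and $(b,1)$ whenever $r(a,b)\in\mathcal T$. Perform each merge of $\mathcal T$ first on side 0 and then on side 1. If side 0 carries the partition $\mathcal P$, then side 1 carries $\mathcal P$ with at most one part split in two. Parts on opposite sides can be inhomogeneous only if they lie in equal or inhomogeneous parts of $\mathcal P$. So the graph has twin-width at most $k+2$. By Theorem 1 of Bonnet et al. (2024), a graph of twin-width $w$ has at most $(w+2)2^{w+1}|Y|$ distinct neighborhoods on any non-empty vertex set $Y$. ∎

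### A.2 Pulling Back Models

Let $\pi$ be a homomorphism from a database $\mathcal D$ to a model $\mathcal I$ of $\mathcal O$. We define $\mathcal J(\mathcal D,\pi)$ by attaching to each constant $d$ the unraveling of $\mathcal I$ at $\pi(d)$.

Its elements are the sequences $\rho=d\,r_1e_1\cdots r_ne_n$, $n\ge0$, such that $r_i(e_{i-1},e_i)\in\mathcal I$ for all $i$, where $e_0=\pi(d)$ and the $r_i$ are roles. Extend $\pi$ by $\pi(\rho)=e_n$. The facts are those of $\mathcal D$, all $r(\rho,\rho re)$, and all $A(\rho)$ with $A(\pi(\rho))\in\mathcal I$.

Then $\pi$ is a homomorphism to $\mathcal I$, and every $r$-successor of $\pi(\rho)$ is the image of an $r$-successor of $\rho$. Hence $\rho$ and $\pi(\rho)$ satisfy the same $\mathcal{ALCI}$-concepts, and $\mathcal J(\mathcal D,\pi)$ is a model of $\mathcal O$ and $\mathcal D$. All its loops and cycles belong to $\mathcal D$.

## B Proofs for Section 4

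**Proof of Lemma 2.** Let $\mathcal I$ be a model of $\mathcal O$ and $\mathcal D$ with $\mathcal I\not\models q(\bar a)$, using only symbols from $Q$. Let $\Phi$ be the set of existentially quantified conjunctions of atoms over these symbols that have free variables among $\bar x,y$ and at most $|\mathsf{var}(q)|+1$ variables. It is finite up to equivalence. Put $d\sim e$ if

- $d$ and $e$ satisfy the same subconcepts of $\mathcal O$ and the same formulas $\varphi(\bar a,y)$ with $\varphi\in\Phi$, and
- $d=e$ or neither occurs in $\bar a$.

The number of classes is bounded in terms of $Q$.

If $Q$ is acyclic, let $\mathcal J=\mathcal I/{\sim}$, let $f$ be the quotient map, and let $q^*=q^\curlywedge$. Otherwise, let $f$ be the identity and $q^*=q^\circ$. In that case, obtain $\mathcal J$ from $\mathcal I$ by adding $r(d,e)$ whenever $d\ne e$ and $r(d',e')\in\mathcal I$ for some $d'\sim d$ and $e'\sim e$. This adds no loops.

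In both cases, $f$ is a surjective homomorphism, $d$ and $f(d)$ satisfy the same concept names, and
$$r(f(d),f(e))\in\mathcal J\ \Rightarrow\ r(d',e')\in\mathcal I\text{ for some }d'\sim d,\ e'\sim e.\tag{$*$}$$
By induction, $d\in C^{\mathcal I}$ iff $f(d)\in C^{\mathcal J}$ for all subconcepts $C$ of $\mathcal O$. In the only non-trivial step, $f(e)$ witnesses $\exists r.C$ at $f(d)$. Then $e'$ from $(*)$ satisfies $C$, so $d'$ and $d$ satisfy $\exists r.C$. Thus $\mathcal J$ is a model of $\mathcal O$.

We show that $\mathcal J\not\models q^*(f(\bar a))$. Let $p$ be a CQ in $q^*$, and root each component of its quantified part. For a quantified variable $y$, let $p_y(\bar x,y)$ be the conjunction of

- the atoms of $p$ of the forms $A(y)$, $r(y,y)$, and $r(y,x_i)$, and
- the formulas $\exists y'\,(r(y,y')\wedge p_{y'}(\bar x,y'))$, where $y'$ is a child of $y$ and $r(y,y')$ is the unique atom that links them.

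We claim that $\mathcal J\models p_y(f(\bar a),f(d))$ implies $\mathcal I\models p_y(\bar a,d)$, and check each conjunct by induction from the leaves. Atoms $A(y)$ are clear. Atoms $r(y,y)$ occur only in the second construction, which adds no loops. For $r(y,x_i)$, use $(*)$ and the fact that $a_i$ is alone in its class. This gives $r(d',a_i)\in\mathcal I$ with $d'\sim d$, and so $r(d,a_i)\in\mathcal I$. For a child formula with witness $f(e)$, the induction hypothesis gives $p_{y'}(\bar a,e)$. With $d',e'$ from $(*)$, we get $p_{y'}(\bar a,e')$. So the child formula holds at $d'$, and hence at $d$.

Atoms that use only answer variables transfer from $\mathcal J$ to $\mathcal I$ in the same way. Thus $\mathcal J\models p(f(\bar a))$ would imply $\mathcal I\models p(\bar a)$ and $\mathcal I\models q(\bar a)$, which is false.

Let $\mathcal T$ be the restriction of $\mathcal J$ to $\Sigma$ and $f(\mathsf{adom}(\mathcal D))$, and let $\bar b=f(\bar a)$. Since $Q\equiv(\mathcal O,\Sigma,q^*)$, the model $\mathcal J$ shows that $\bar b\notin Q(\mathcal T)$. In the first construction, $\mathcal T$ has at most one constant per class. In the second, the facts between distinct constants depend only on their classes. So $\mathcal T$ can be built one constant at a time, with one label per class and one spare label. ∎

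**Proof of Lemma 3.** Choose $\mathcal B$ and $\bar a\in Q(\mathcal B)\setminus Q^\curlywedge(\mathcal B)$, and a model $\mathcal I$ of $\mathcal O$ and $\mathcal B$ with $\mathcal I\not\models q^\curlywedge(\bar a)$. Let $N=|\mathsf{adom}(\mathcal B)|$, and let $\Lambda$ be the set of loops at inner constants. For $y\in V(H)$, let $\iota_y$ fix $\bar a$ and send each inner $u$ to $(u,y)$. Define
$$\mathcal B_H=\bigcup_{y\in V(H)}\iota_y(\mathcal B\setminus\Lambda)\ \cup\ \{r((u,y),(u,y'))\mid r(u,u)\in\Lambda,\ (y,y')\text{ an arc}\}.$$
Point 2 and the size bound are immediate.

Let $\pi:\mathcal B_H\to\mathcal B$ drop the second component. If $\bar a\in Q(\mathcal B_H)=Q^\circ(\mathcal B_H)$, then some CQ in $q^\circ$ has a match at $\bar a$ in $\mathcal J(\mathcal B_H,\pi)$. This model has no loops outside $\bar a$. Identify each quantified variable that is mapped into $\bar a$ with a corresponding answer variable. The result is a CQ in $q^\curlywedge$, and composing with $\pi$ gives a match at $\bar a$ in $\mathcal I$. This contradiction proves Point 1.

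For Point 3, let $h$ be the homomorphism. Color $\mathcal T$ properly with $k+|\bar a|$ colors, ignoring loops. Assign to $y\in V(H)$ the tuple of the colors of $h(u,y)$, for $u$ inner. Suppose that the ends of an arc $(y,y')$ receive the same tuple. For each $r(u,u)\in\Lambda$, the constants $h(u,y)$ and $h(u,y')$ are then linked by $r$ and have the same color, so they are equal. Hence $h\circ\iota_y$ witnesses $(\mathcal B,\bar a)\to(\mathcal T,\bar b)$, contradicting $\bar b\notin Q(\mathcal T)$. The tuples thus form a proper coloring of $H$. ∎

## C Proofs for Section 5

**Proof of Lemma 4.** Choose $\mathcal B$ and $\bar a\in Q(\mathcal B)\setminus Q^\circ(\mathcal B)$, and a model $\mathcal I$ of $\mathcal O$ and $\mathcal B$ with $\mathcal I\not\models q^\circ(\bar a)$. Assume that no pivot is critical.

A *projection* is a homomorphism that fixes $\bar a$ and maps inner constants to inner constants. Dropping indices is a projection from any twist of $\mathcal D$ to $\mathcal D$.

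**Claim 1.** If $\bar a\in Q(\mathcal D)$, then there are $\mathcal D'$ with $\bar a\in Q(\mathcal D')$ and a projection $\mathcal D'\to\mathcal D$ that is not injective on the constants of any cycle in $\mathcal D'-\bar a$.

Let $\alpha_1,\dots,\alpha_n$ be the role facts of $\mathcal D-\bar a$ that are not loops. We construct $\mathcal D_0=\mathcal D,\mathcal D_1,\dots,\mathcal D_n$, each a twist of its predecessor, and write $\pi_i:\mathcal D_i\to\mathcal D$ for the composed projection. For $\alpha_i=r(u,v)$, consider the pivot
$$(\mathcal D_{i-1},\ \bar a,\ \pi_{i-1}^{-1}(u),\ \pi_{i-1}^{-1}(v),\ r).$$
Its set $E$ consists precisely of the facts that are mapped to $\alpha_i$. The pivot is not critical, so we can choose $\mathcal D_i=\mathcal D_{i-1}[R,S]$ with $\bar a\in Q(\mathcal D_i)$. Let $\mathcal D'=\mathcal D_n$.

Suppose that $\pi_n$ is injective on a cycle in $\mathcal D_n-\bar a$. The image of this cycle in $\mathcal D$ contains some $\alpha_i=r(u,v)$. Its image in $\mathcal D_i$ is a cycle on which $\pi_i$ is injective. That cycle has exactly one constant $(u',x)$ above $u$, one constant $(v',z)$ above $v$, and one fact above $\alpha_i$, which links these two constants. This fact is a copy of a fact from $E$, so $(x,z)\in R$.

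The rest of the cycle is a path from $(u',x)$ to $(v',z)$ that consists of copies of facts outside $E$. Its intermediate constants have the form $(w,x',z')$, and such a constant is in the range of $\iota_{x'z'}$ only. So the whole path lies in a single copy $\iota_{x'z'}(\mathcal D_{i-1}\setminus E)$ with $(x',z')\in S$. Its endpoints show that $(x',z')=(x,z)$. This contradicts $R\cap S=\emptyset$ and proves Claim 1.

**Claim 2.** For each $j\ge1$, there are $\mathcal D$ with $\bar a\in Q(\mathcal D)$ and a projection $\pi:\mathcal D\to\mathcal B$ with the following property. For every set $Y$ of at most $j$ inner constants, the restriction of $\pi$ factors as
$$(\mathcal D|_{Y\cup\bar a},\bar a)\xrightarrow{\ f\ }(\mathcal F,\bar a)\xrightarrow{\ g\ }(\mathcal B,\bar a),$$
where $\mathcal F-\bar a$ is a looped tree.

For $j=1$, take $\mathcal D=\mathcal B$. Given $\mathcal D$ and $\pi$ for $j$, take $\pi':\mathcal D'\to\mathcal D$ from Claim 1 and consider $\pi\circ\pi'$. Let $|Y|\le j+1$. If $\pi'$ is not injective on $Y$, then $|\pi'(Y)|\le j$, and we compose $\pi'$ with the factorization for $\pi'(Y)$. Otherwise $\mathcal D'|_Y$ has no cycle, and we take $\mathcal F=\mathcal D'|_{Y\cup\bar a}$. This proves Claim 2.

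Apply Claim 2 with $j=|\mathsf{var}(q)|$. Some CQ $p$ in $q$ has a match at $\bar a$ in $\mathcal J(\mathcal D,\pi)$. Let $Y$ be the set of inner constants that begin a sequence in the range of this match, and take $f,g,\mathcal F$ for $Y$. Applying $f$ to the first entry of each sequence gives a match of $p$ at $\bar a$ in $\mathcal J(\mathcal F,g)$.

Contract $p$ according to the new match. Identify each quantified variable mapped into $\bar a$ with a corresponding answer variable, and identify the other quantified variables when their images agree. The quantified part of the result embeds into the looped tree $\mathcal J(\mathcal F,g)-\bar a$, so the result belongs to $q^\circ$. Composing its match with $g$ gives $\mathcal I\models q^\circ(\bar a)$, a contradiction. ∎

For Lemma 5, we use the sampling theorem of Vapnik and Chervonenkis (1971). Let $\mathcal S$ be a family of subsets of a finite set, of VC-dimension at most $\nu\ge1$. For every probability distribution $\mu$ on that set and every $0<\varepsilon\le1/2$, there is a non-empty list of $O(\nu\varepsilon^{-2}\log(\nu/\varepsilon))$ elements in which the relative frequency of each $P\in\mathcal S$ differs from $\mu(P)$ by at most $\varepsilon$.

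**Proof of Lemma 5.** Let $M$ be a $(K,d)$-thin completion. All constants below depend only on $d$. A column $z$ *cuts* the arc $(y,y')$ *at* $i\in[m]$ if
$$M((y,i),z)\ne M((y',i),z).$$
For fixed $i$, this relation gives two set families. Each column defines the set of arcs that it cuts, and each arc defines the set of columns that cut it.

If the first family shatters $\nu$ arcs, then $2^\nu\le(2K\nu)^d$, since these arcs involve at most $2\nu$ rows. If the second shatters $\nu$ columns, then $2^\nu\le(K\nu)^{2d}$, since the behavior of an arc is determined by two rows. Both families thus have VC-dimension $O(\log K)$. Consequently, there is a constant $\beta\ge1$ such that for all $s\ge K$, the sampling theorem with $\varepsilon=1/(2s)$ gives lists of length at most $\beta s^3$. Fix
$$s=(2m\beta)^dK,\qquad\varepsilon=1/(2s).$$

By the minimax theorem, one of the following holds for each $i$:

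(a) there is a distribution on columns under which every arc is cut at $i$ with probability greater than $\varepsilon$;

(b) there is a distribution on arcs under which every column cuts at $i$ with probability at most $\varepsilon$.

Suppose that (a) holds for some $i$. Sampling gives at most $\beta s^3$ columns that together cut every arc at $i$. Color each vertex $y$ by the restriction of row $(y,i)$ to these columns. This coloring is proper. By thinness, it uses at most $(K\beta s^3)^d$ colors, which is at most $K^\gamma$ for a suitable constant $\gamma$.

It remains to exclude that (b) holds for all $i$. In that case, sampling gives lists $L_1,\dots,L_m$ of at most $\beta s^3$ arcs each, such that every column cuts at $i$ at most a fraction $2\varepsilon=1/s$ of $L_i$. Let $X_0$ be the set of rows $(y,i)$ where $y$ is an end of an arc in $L_i$. Then $|X_0|\le2m\beta s^3$.

Draw arcs $e_i$ from $L_i$ uniformly and independently. Say that a column *covers* the outcome if it cuts $e_i$ at $i$ for every $i$. A fixed column does so with probability at most $s^{-m}$, and columns that agree on $X_0$ cover the same outcomes. Since $M$ is a completion, every outcome is covered, namely by the column $(e_1,\dots,e_m)$. So there are at least $s^m$ distinct columns on $X_0$, and thinness yields
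$$s^{4d+1}=s^m\le(2Km\beta s^3)^d\le(2m\beta)^ds^{4d}.$$
This contradicts the choice of $s$. ∎

## D Proofs for Section 6

**Proof of Theorem 3.** Let $F$ be the graph that consists of a center and three legs of length two, with a loop at every vertex. An input to the list homomorphism problem for $F$ is a graph $G$ with a list $L(d)\subseteq V(F)$ for each vertex $d$. The question is whether some homomorphism from $G$ to $F$ maps each $d$ into $L(d)$. This is NP-complete for every reflexive target that is not an interval graph (Feder and Hell 1998), and thus for $F$.

We may assume that all vertices of $G$ are within distance two of a vertex $d_0$. To achieve this, join a new vertex $d_0$ to each old vertex by a fresh path of length two, and give the new vertices full lists. Any solution extends by mapping $d_0$ to the center.

We use a role name $r$, concept names $P_L$ for $L\subseteq V(F)$, and concept names $M_0,\dots,M_k$. The database $\mathcal G$ contains

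- both orientations of each edge of $G$ as $r$-facts;
- $P_{L(d)}(d)$ and $M_0(d)$ for each vertex $d$;
- for $1\le j<k$, a new constant $c_j$ with $M_j(c_j)$ and an $r$-edge to every other constant.

Define $\mathcal F$ from $F$ in the same way, except that $P_L(v)$ holds whenever $v\in L$. Then $\mathcal F\in\mathfrak D_{k,k+1}$, and a list homomorphism gives $\mathcal G\to\mathcal F$.

Let $C_1,\dots,C_n$ list the concepts $M_i\sqcap M_j$ with $i<j$ and, up to equivalence, all $\mathcal{EL}$-concepts of role depth at most two over $r$ and the $P_L$ that have no instance in $\mathcal F$. With fresh role names $s_i$, put
$$C=\exists s_1.C_1\sqcap\dots\sqcap\exists s_n.C_n.$$
The data signature consists of the symbols of $C$, together with $s$ in Point 2.

For $\mathcal E\in\{\mathcal G,\mathcal F\}$, obtain $\mathcal E^+$ by adding a constant $d^i$ for each $d\in\mathsf{adom}(\mathcal E)$ and $i\in[n]$. It has an $s_i$-edge to $d$ and, for each $j\ne i$, an $s_j$-edge to the root of a fresh copy of $C_j$, viewed as a tree. For Point 1, we show that $G$ has a list homomorphism iff $\mathcal G^+$ maps into some $\mathcal T\in\mathfrak D_{k,k+1}$ that has no instance of $C$.

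A list homomorphism gives $\mathcal G^+\to\mathcal F^+$. Attaching trees keeps $\mathcal F^+$ in $\mathfrak D_{k,k+1}$. An instance of $C$ in $\mathcal F^+$ would have to be some $d^i$. But its only $s_i$-successor is $d$, which is not an instance of $C_i$.

Conversely, let $h:\mathcal G^+\to\mathcal T$ be as stated. No $h(d)$ with $d\in\mathsf{adom}(\mathcal G)$ is an instance of any $C_i$, since otherwise $h(d^i)$ is an instance of $C$. In particular, the constants $h(c_j)$ are pairwise distinct and lie outside the image $G'$ of the graph $G$. They are adjacent to each other and to all vertices of $G'$. A cycle of length at least three in $G'$ would therefore give a clique minor of size $k+2$, which is impossible at treewidth $k$.

Apart from loops, $G'$ is thus a connected undirected tree of depth at most two with root $h(d_0)$. Orient it away from the root and label each $h(d)$ with $P_{L(d)}$. This gives an $\mathcal{EL}$-concept that holds at $h(d_0)$. It is not equivalent to any $C_i$, so it has an instance in $\mathcal F$. Every node carries a label $P_L$, so the witnessing map has its range in $V(F)$. As $F$ is symmetric and reflexive, this map is a homomorphism from $G'$ to $F$. Its composition with $h$ is a list homomorphism.

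For Point 2, extend both $\mathcal G^+$ and $\mathcal F^+$ by an answer constant $a$, the fact $M_k(a)$, and all facts $s(a,d^i)$. The extension of $\mathcal F^+$ is a model of $\exists s.C\sqsubseteq A$ in which $A$ is empty, which gives the first direction.

For the second, suppose that $h$ maps the extension of $\mathcal G^+$ to $\mathcal T$, where $\mathcal T-h(a)\in\mathfrak D_{k,k+1}$ and $h(a)$ is not an answer. Then no $h(d^i)$ is an instance of $C$. Hence no $h(d)$ with $d\in\mathsf{adom}(\mathcal G)$ satisfies any $M_j\sqcap M_k$ with $j<k$, and so $h(d)\ne h(a)$. The image of $\mathcal G$ therefore lies in $\mathcal T-h(a)$, and the preceding argument applies. Membership in coNP was shown in Section 3. ∎
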